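\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A quadratic time lower bound for the exact path of optimal changepoint models, even for binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal changepoint detection minimizes the square loss plus a penalty for each segment, and tuning the penalty calls for the whole regularization path.
Once the optimal loss values are known, the breakpoints of this path can be found in linear time.
We prove that no such speed is possible starting from the data: under the Strong Exponential Time Hypothesis, the path for $n$ data cannot be computed in $O(n^{2-\eta})$ time for any $\eta>0$.
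The bound holds for unweighted sequences with only two distinct values, and when only $O(\log n)$ digits of each breakpoint are requested.
We also prove that evaluating the optimal cost at $n^\alpha$ given penalties, $0<\alpha\le1$, needs $n^{1+\alpha-o(1)}$ time, which is essentially one pass over the data per penalty.
\end{abstract}

\section{Introduction}

This paper is about the time needed to solve, for all penalties $\lambda\ge0$ at once, the changepoint problem
\begin{equation}
\label{eq:problem}
\min_{\theta\in\mathbb R^n}\ \sum_{j=1}^n (y_j-\theta_j)^2+\lambda\Big(1+\sum_{j=1}^{n-1}\mathbf 1[\theta_j\ne\theta_{j+1}]\Big).
\end{equation}
Let $L_k$ be the least square loss of a model with $k$ segments. The optimal cost and the model selection function are
\begin{equation}
F(\lambda)=\min_{1\le k\le n}\,(L_k+\lambda k),\qquad k^*(\lambda)=\argmin_{1\le k\le n}\,(L_k+\lambda k),
\end{equation}
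with ties going to the smaller size. The function $k^*$ takes values $1=K_1<\dots<K_M$ and jumps at breakpoints $b_1>\dots>b_{M-1}$. We call these two lists the \emph{exact path}.

\citet{HV} proved that the exact path can be obtained from the loss values in linear time. They observed that this accelerates the pipeline from data to path only if the loss values are available in sub-quadratic time. Their sub-quadratic pipeline uses binary segmentation, whose models are not optimal. This leaves the question of whether there is a sub-quadratic pipeline for the optimal models. There are reasons to expect one. The output has only $O(n)$ numbers, it involves only those $L_k$ which lie on a convex hull, and closely related paths can be computed in log-linear time (Table~\ref{tab:summary}).

We show that the answer is no, unless the Strong Exponential Time Hypothesis (SETH) fails. For every $\eta>0$, an $O(n^{2-\eta})$ time algorithm for the exact path would refute SETH, even if it worked only for $y\in\{-1,+1\}^n$ (Theorem~\ref{thm:main}).

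\begin{table}[t]
\centering
\begin{tabular}{llll}
Input & Problem & Time for the path & Reference\\
\hline
Loss values & any loss, $\ell_0$ & $O(n)$ & \citet{HV}\\
Real data & square loss, $\ell_1$ & $O(n\log n)$ & \citet{Hoefling}\\
Binary data & absolute loss, $\ell_0$ & $O(n\log n)$ & standard, see Section~\ref{sec:discussion}\\
Real data & square loss, $\ell_0$ & $O(n^3)$ & \citet{Friedrich}\\
Binary data & square loss, $\ell_0$ & at least $n^{2-o(1)}$ (SETH) & \textbf{Theorem~\ref{thm:main}}
\end{tabular}
\caption{Worst case bounds for regularization paths of piecewise constant models.}
\label{tab:summary}
\end{table}

\subsection{Existing algorithms and related work}

Classical dynamic programming solves (\ref{eq:problem}) for one penalty in $O(n^2)$ time \citep{Jackson}, and for all sizes or all penalties in $O(n^3)$ time \citep{Auger,Friedrich}. \citet{Volz} extend the path computation to piecewise polynomials. Pruning gives close to linear time per penalty or per model size on typical data \citep{Killick,Rigaill,Maidstone}. The CROPS algorithm of \citet{Haynes} recovers the path from $O(M)$ calls to a single-penalty solver. Since $M$ can be of order $n$, even a linear time solver would give only a quadratic bound for CROPS. Our result shows that no other way of organizing the computation achieves a smaller exponent.

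To our knowledge, no super-linear lower bound for this path has been published. Conditional lower bounds are known for other dynamic programs on sequences, such as Viterbi decoding \citep{Backurs} and least-weight subsequence problems \citep{KPS}. Those reductions are free to choose transition weights or high-dimensional vectors, whereas here every cost is determined by $n$ bits. Problem (\ref{eq:problem}) is also a parametric shortest path problem. \citet{Carstensen} and \citet{Gajjar} built layered graphs in which the parameter steers the shortest path, in order to obtain super-polynomially many breakpoints. We use the same general idea of steering, but our path has fewer than $n$ breakpoints, so counting them cannot give the result.

Several tools in the proof come from elsewhere. The encoding of truth assignments by residues goes back to \citet{SM}. Moving a changepoint to the end of a run of equal values is familiar from decision trees \citep{Fayyad}. Lemma~\ref{lem:selector} uses dual variables for Monge costs \citep{Hoffman}. Lemma~\ref{lem:quadratic} cancels Taylor terms degree by degree using powers of linear forms, as in the approximation of symplectic maps by compositions of simple maps \citep{Turaev}.

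\subsection{Important definitions}

\emph{Position} $j$ is the boundary between $y_j$ and $y_{j+1}$. The \emph{gain} of a segment is the square of its sum divided by its length. For data in $\{-1,+1\}$, the penalized cost of a segmentation is
\begin{equation}
\label{eq:gain}
n+\lambda+\lambda\cdot(\text{number of changepoints})-(\text{total gain of its segments}).
\end{equation}
SETH \citep{IP} states that for every $\eta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\eta)\nu})$ time. Running times refer to a word RAM with words of logarithmic length. Our results apply to bounded-error randomized algorithms if SETH is assumed for them.

\subsection{Contributions and organization}

We start from a problem about arithmetic progressions, which needs quadratic time under SETH (Section~\ref{sec:progression}). Our first contribution shows that segmentation of a binary sequence can simulate shortest paths in a layered graph with finely adjustable node costs (Section~\ref{sec:simulation}). Our second contribution is such a graph in which the penalty selects the first term of a progression, and the optimal cost reveals whether the progression can be completed (Section~\ref{sec:graph}). Together they give our main contribution, the quadratic lower bound (Section~\ref{sec:complexity}). Section~\ref{sec:discussion} discusses its scope.

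\section{From satisfiability to arithmetic progressions}
\label{sec:progression}

An instance of the \emph{progression problem} consists of sets $A_0,\dots,A_T\subseteq\{0,\dots,U-1\}$, where $U=2^J$. Call $u\in\{0,\dots,U-1\}$ \emph{extendable} if there is an arithmetic progression $u=v_0,v_1,\dots,v_T$ with $v_t\in A_t$ for $1\le t\le T$. Its common difference may be any integer. The problem is to decide whether $A_0$ contains an extendable element. We claim no novelty for the following encoding, and include it to keep the paper self-contained.

\begin{lemma}[Formulas as progressions]
\label{lem:sat}
Fix $q$. Satisfiability of a $q$-CNF formula with $\nu$ variables reduces, in $U^{1+o(1)}$ time, to a progression problem with $U=2^{\nu/2+o(\nu)}$ and $T=(\log U)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $s=\lceil2\log_2\nu\rceil$ and $g=\lceil\nu/(2s)\rceil$. Divide the variables into $g$ left groups and $g$ right groups, each of size at most $s$. Give each group its own prime between $2^s$ and $2^{s+1}$; for large $\nu$ there are enough, by the prime number theorem. An integer $x$ assigns to the group with prime $p$ the low-order bits of $x\bmod p$. A pair $(v_0,v_1)$ defines a full assignment, in which $v_0$ assigns the left groups and $v_1$ the right groups. By the Chinese remainder theorem, every assignment arises from a pair with $0\le v_0,v_1<Z$, where $Z=2^{(s+1)g}=2^{\nu/2+o(\nu)}$.

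Let $T=2^{(s+1)q}$. For each of the $O(\nu^q)$ distinct clauses, choose an index $0\le t<T$ which is $0$ modulo the primes of the left groups that the clause touches, and $1$ modulo the primes of the right groups that it touches. Then $v_t=v_0+t(v_1-v_0)$ is congruent to $v_0$ modulo the former primes and to $v_1$ modulo the latter. So $v_t$ alone determines whether the clause is satisfied.

Let $A_t$ consist of the integers in $[-TZ,TZ)$ which satisfy all clauses with index $t$. A progression through these sets gives a satisfying assignment. Conversely, a satisfying assignment gives such a progression, because $|v_t|<TZ$ when $0\le v_0,v_1<Z$. Finally, translate all sets by $TZ$ and put $U=2TZ$.
\end{proof}

From now on we fix $\varepsilon\in(0,1)$ and a progression problem with $T=(\log U)^{O(1)}$ and nonempty sets. All statements are for sufficiently large $U$. Implied constants may depend on $\varepsilon$, but not on the layers, states or penalties introduced below.

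\section{Binary sequences which simulate layered graphs}
\label{sec:simulation}

In (\ref{eq:problem}) a changepoint is allowed anywhere, and always has the same price. We first build short binary words, called switches, which in effect allow a change at a chosen location for a chosen price. We then arrange the switches in layers.

\subsection{Switches with adjustable prices}

A \emph{plain block} of length $m$ consists of $m$ equal symbols, and has gain $m$. A \emph{marked block} is a plain block with symbol number $\lceil m/2\rceil$ flipped, and has gain $(m-2)^2/m=m-4+4/m$. A \emph{pair} is a block with positive sum followed by its negation. Put
\begin{equation}
B=2^{\lceil\sqrt J\rceil},\qquad r=16\lceil\sqrt J\rceil,\qquad E=2^{r+2}B^2,\qquad P=4E(r+1).
\end{equation}
A \emph{batch} contains, for each $i\in\{0,\dots,r\}$, exactly $E+e_i$ marked pairs and $E-e_i$ plain pairs with block length $B+i$. Here the $e_i$ are integers with $|e_i|\le E$ and $\sum_ie_i=0$. The batch is \emph{standard} if all $e_i=0$. Let $\lambda_0=B+O(r)$ be the average gain of a block in the standard batch. All batches have the same length and $P$ blocks, and their total gain is
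\begin{equation}
\label{eq:batch}
P\lambda_0+8\sum_{i=0}^r\frac{e_i}{B+i}.
\end{equation}

A \emph{switch of order} $d\ge0$ begins and ends with a plain pair of block length $H=\lceil5\lambda_0/4\rceil$. These two pairs make up its four \emph{outer} blocks. Between them are the \emph{inner} blocks, formed by the pairs of one batch and of $d$ further standard batches, in some order. Counting both ends, the switch has
\[
c(d)=(d+1)P+5
\]
block boundaries. Its sum is zero and its partial sums lie in $[0,H]$. Its length depends only on $d$, is divisible by four, and is at most $(d+1)W$, where $W$ is the length for $d=0$. Note that $r=o(B)$ and $B^3\le W=U^{o(1)}$.

\begin{lemma}[Prices can be set to high precision]
\label{lem:switch}
For every order $d$ and \emph{price} $\gamma\in[-1,1]$ there is a switch such that
\begin{enumerate}
\item[(i)] the total gain of its blocks is $c(d)\lambda_0-\gamma+O(U^{-7})$;
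\item[(ii)] over any stretch of consecutive inner blocks, the sum of $(\text{gain}-\lambda_0)$ is $O(r)$ in absolute value.
\end{enumerate}
It can be constructed in $(d+1)U^{o(1)}$ time.
\end{lemma}
\begin{proof}
By (\ref{eq:batch}), for (i) we need $\sum_ie_i/(B+i)$ to approximate $h=(5\lambda_0-4H-\gamma)/8$, and $|h|\le1$. For $1\le j\le r$ consider the finite differences
\[
\omega_j=\sum_{i=0}^j(-1)^i\binom ji\frac1{B+i}=\frac{j!}{B(B+1)\cdots(B+j)}.
\]
Successive division with remainder gives integers $m_j$ with $|h-\sum_jm_j\omega_j|\le\omega_r$. They satisfy $|m_1|\le1/\omega_1\le2B^2$, and $|m_j|\le\omega_{j-1}/\omega_j\le2B^2$ for $j\ge2$. Set $e_i=(-1)^i\sum_jm_j\binom ji$. Then $\sum_ie_i=0$ and $|e_i|\le2B^2\cdot2^{r+1}=E$. The error is at most $\omega_r\le(r/B)^r\le B^{-r/2}\le U^{-8}$.

For (ii), the excess of an inner pair, meaning the gain of its two blocks minus $2\lambda_0$, is $O(r)$. The total excess is $O(1)$. List the pairs greedily, taking a negative excess when the running sum is positive and a nonnegative excess otherwise. When one kind runs out, the running sum moves monotonically to the total. All running sums are therefore $O(r)$, which implies (ii).
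\end{proof}

A segmentation \emph{opens} a switch if it makes each of its blocks a segment. At penalty $\lambda=\lambda_0-\tau$, the blocks and changepoints of an open switch contribute to (\ref{eq:gain}) the \emph{opening cost}
\begin{equation}
\label{eq:open}
\gamma-c(d)\tau+O(U^{-7}).
\end{equation}

\subsection{Layout of the sequence}

Put
\begin{equation}
\rho=TJ,\qquad G=4\rho W,\qquad \ell=2^{\lceil(1+\varepsilon)J\rceil},\qquad \delta=GU/\ell=U^{-\varepsilon+o(1)}.
\end{equation}
A \emph{layered instance} has $I=U^{o(1)}$ layers and is specified by the following data.
\begin{itemize}
\item Layer $i$ has a nonempty set of \emph{states} $V_i\subseteq[-2U,2U]\cap\rho^{-1}\mathbb Z$.
\item Each $x\in V_i$ has a real \emph{node cost} $a_i(x)$ and an integer \emph{order} $0\le d_i(x)\le U$. We require $d_i(x)\le|x-x'|$ for every other $x'\in V_i$.
\item There are even integers $2\le X_i\le32\lceil\sqrt U\rceil$ for $1\le i\le I+1$. We write $\Gamma_i=(X_i+X_{i+1})^2/(10\ell)$, so that $\Gamma_i=\Omega(1/\ell)$ and $\Gamma_i=O(U/\ell)=o(1)$.
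\end{itemize}

The corresponding sequence has length $n=(I+1)(\ell+W)=U^{1+\varepsilon+o(1)}$. Start from the \emph{background} $+1,-1,+1,-1,\dots$. For each $x\in V_i$, overwrite part of it with a switch of order $d_i(x)$ and price $\Gamma_i+a_i(x)$, centered at position
\[
i(\ell+W)+(-1)^iGx.
\]
Both ends of each switch are even positions. Then, for each $1\le i\le I+1$, flip $X_i/2$ background symbols of sign $-(-1)^i$. Space them evenly, up to rounding, in the middle third of the interval from $(i-1)(\ell+W)$ to $i(\ell+W)$. We regard positions $0$ and $n$ as empty switches in dummy layers $V_0=V_{I+1}=\{0\}$.

Layer $i$ lies within distance $O(\delta\ell)$ of $i(\ell+W)$. For distinct $x,x'\in V_i$, both half-lengths are at most $(|x-x'|+1)W/2\le G|x-x'|/4$. Hence any two switches are separated by at least $2W$ symbols.

The stretch between the switches of $x\in V_{i-1}$ and $x'\in V_i$ is called a \emph{link}. It has sum $(-1)^iX_i$, and its length satisfies
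\begin{equation}
\label{eq:length}
z_i(x,x')=\ell\,(1+O(\delta)),\qquad z_i(x,x')=\text{constant}+(-1)^i\big(f_i(x)+\tilde f_i(x')\big),
\end{equation}
where $f_i$ and $\tilde f_i$ have difference quotients in $[G/2,2G]$. If both switches have order zero, then exactly
\begin{equation}
\label{eq:length0}
z_i(x,x')=\ell+(-1)^iG(x+x').
\end{equation}

We also need a bound for arbitrary segments. Before the background symbols are flipped, all partial sums lie in $[0,H]$, and outside the switches they lie in $\{0,1\}$. A segment of length $z$ contains $1+O(z\sqrt U/\ell)$ flipped background symbols, and $zU/\ell^2\le nU/\ell^2=o(1)$. Therefore
\begin{equation}
\label{eq:small}
\text{gain}\le O(B^2/z)+o(1),\qquad\text{and gain}=O(1)\text{ if the segment meets no switch.}
\end{equation}

\subsection{Optimal segmentations open one switch per layer}

\begin{theorem}[Simulation of a layered instance]
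\label{thm:simulation}
Suppose that $|a_i(x)|+c(d_i(x))\,|\tau|=O(\delta\Gamma_i)$ for all $1\le i\le I$ and $x\in V_i$. Then the sequence above satisfies
\[
F(\lambda_0-\tau)=n+\lambda_0-\tau+\sum_{i=1}^I\big[\Gamma_i-(P+5)\tau\big]+\min_{\mathbf x}\mathcal C_\tau(\mathbf x)+O(IU^{-7}),
\]
where the minimum is over all choices of states $x_i\in V_i$, and
\begin{equation}
\label{eq:C}
\mathcal C_\tau(\mathbf x)=\sum_{i=1}^I\big[a_i(x_i)-P\tau\,d_i(x_i)\big]-\sum_{i=1}^{I+1}\frac{X_i^2}{z_i(x_{i-1},x_i)}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\lambda=\lambda_0-\tau=B+O(r)$. By (\ref{eq:open}), every opening cost in layer $i$ is $(1+o(1))\Gamma_i$, and in particular is $o(1)$.

\emph{Step 1: changepoints lie near switches.}
There is an optimal segmentation whose changepoints all lie between unequal symbols. Indeed, with the segment parameters held fixed, a changepoint inside a run can be moved toward one end of the run without increasing the loss. It cannot reach another changepoint or an end of the sequence, since that would save $\lambda$. Fix such a segmentation.

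Removing a changepoint saves $\lambda$ and loses at most the gains of its two segments. One of these segments thus has gain at least $\lambda/2$. By (\ref{eq:small}), it meets a switch and has length $O(B)$. So the changepoints fall into groups, each consisting of those within distance $O(B)$ of one switch. A segment joining two groups, or joining a group to an end of the sequence, has length at least $W$ and hence gain $o(1)$. Removing a whole nonempty group cannot improve the cost, so
\begin{equation}
\label{eq:profit}
\Pi:=-\lambda+\sum(\text{gain}-\lambda)\ \ge\ -o(1),
\end{equation}
where the sum is over the segments between consecutive changepoints of the group.

\emph{Step 2: each nonempty group is exactly the set of block boundaries of its switch.}
Call a segment in (\ref{eq:profit}) \emph{good} if it is a block, or the first block extended to the left, or the last block extended to the right. We claim that every other segment has gain at most $4\lambda/5$.

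Measure partial sums, or heights, from the left end of the switch. Call the middle of a pair a \emph{peak}, and call the two positions next to the flipped symbol of a marked block its \emph{marks}. Peaks have height between $B-2$ and $H=5B/4+O(r)$. Marks have height $B/2+O(r)$. All other possible endpoints have height $0$ or $1$. The gain of a segment is at most the absolute value of its sum, so it is at most $B/2+O(r)$ if neither endpoint is a peak. Otherwise, walk from an endpoint which is a peak toward the other endpoint. For a segment which is not good there are three cases.
\begin{itemize}
\item The walk ends at a mark of the first block entered. The gain is at most $B/2+O(r)$.
\item It ends at a mark of the second block entered. The absolute sum is at most $3B/4+O(r)$ and the length is at least $3B/2-O(1)$, so the gain is at most $3B/8+O(r)$.
\item It crosses two whole blocks. The gain is at most $H^2/(2B)=25B/32+O(r)$.
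\end{itemize}
This proves the claim.

Let $\beta$ be the number of segments which are not good, and let $m\le4$ be the number of good segments containing an outer block. Each of the latter has gain at most $H$. The remaining good segments form at most $\beta+1$ stretches of consecutive inner blocks. Lemma~\ref{lem:switch}(ii) and $c(d)|\tau|=o(1)$ give
\[
\Pi\le-\lambda+m\big(\lambda/4+O(1)\big)+(\beta+1)\,O(r)-\beta\lambda/5.
\]
Since $r=o(\lambda)$, inequality (\ref{eq:profit}) forces $\beta=0$ and $m=4$. So the segments are all the blocks of the switch, with the first and last possibly extended. Without extensions, $\Pi$ is minus the opening cost, which is $o(1)$. An extension lowers a gain from $H$ to at most $H^2/(H+1)\le H-1/2$, contradicting (\ref{eq:profit}).

\emph{Step 3: each layer has exactly one open switch.}
Suppose that $i,\dots,j$ is a maximal run of layers with no open switch, and open one switch in each. A single segment is replaced by these switches and by links with lengths $z_g$ and means $\mu_g=(-1)^gX_g/z_g$, for $i\le g\le j+1$. The old segment had sum $\sum z_g\mu_g$ and length at least $\sum z_g$. With $\bar\mu=\sum z_g\mu_g/\sum z_g$, the gain of the links thus exceeds the old gain by at least
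\[
\sum_{g=i}^{j+1}z_g(\mu_g-\bar\mu)^2\ \ge\ \frac14\sum_{g=i}^{j}\min(z_g,z_{g+1})(\mu_g-\mu_{g+1})^2\ =\ \Big(\frac52+o(1)\Big)\sum_{g=i}^j\Gamma_g.
\]
This is more than the opening costs, which contradicts optimality.

Next suppose that layer $i$ has several open switches. The segments between them have sum zero. Closing the rightmost one lengthens the following link by a factor $1+O(\delta)$, which loses gain $O(\delta X_{i+1}^2/\ell)=o(\Gamma_i)$. It saves the opening cost $(1+o(1))\Gamma_i$, again a contradiction.

So $F(\lambda)$ is the minimum over segmentations which open one switch per layer and have no other changepoint. Substituting (\ref{eq:open}) and the link gains $X_i^2/z_i$ into (\ref{eq:gain}) gives the formula.
\end{proof}

\section{A layered graph for the progression problem}
\label{sec:graph}

Fix an even integer $D$ with $\varepsilon(D-1)>2$. We use the cost unit $\sigma$ and the penalties $\lambda_u$ defined by
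\begin{equation}
\label{eq:penalties}
\sigma=\frac{4G^2}{D\ell^3},\qquad \tau_u=\frac{8U\sigma u}{P},\qquad\lambda_u=\lambda_0-\tau_u\qquad(0\le u<U).
\end{equation}
The instance has $I=2J+1+2TD$ layers. It consists of a \emph{left selector} with $J+1$ links, a \emph{core} with $2TD$ links, and a \emph{right selector} with $J+1$ links. Each selector shares one layer with the core. We take $X_i=X:=32\lceil\sqrt U\rceil$ on selector links and $X_i=2$ on core links. Node costs are assigned in several stages, and costs assigned to the same state are added. The instance does not depend on $u$.

\subsection{The penalty selects the first term}

Let $s_j=U/2^j$ for $0\le j\le J$, and $s_{J+1}=1$. For $0\le j\le J+1$, let $V_j$ consist of the multiples of $s_j$ in $[0,U)$. The \emph{parent} $\pi_j(x)$ of $x\in V_j$ is the largest state of $V_{j-1}$ not exceeding $x$. We set
\[
d_j(x)=x-\pi_j(x)\in\{0,\ s_{j-1}-s_j\}.
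\]
These orders are at most $s_j$, as required, and they vanish in layer $J+1$. Along a chain of parents they add up to the last state. For example, when $U=4$ the chain $0,2,3,3$ has orders $2,1,0$. The model size therefore determines the last state, and this is how the penalty controls it.

\begin{lemma}[Selector]
\label{lem:selector}
There are node costs of size $O(\delta U/\ell)$ in layers $1,\dots,J+1$ with the following property. For every $u$, their contribution to $\mathcal C_{\tau_u}(\mathbf x)$, together with that of the orders and links of the left selector, is
\[
4U\sigma\,(S-u^2)-(J+1)X^2/\ell.
\]
Here $S\ge|x_{J+1}-u|$ for all choices of states, and $S=0$ for some choice with $x_{J+1}=u$.
\end{lemma}
\begin{proof}
We first make each link favor parents. Fix $j$, and write $s=s_{j-1}$, $s'=s_j\ge s/2$ and $g(x,x')=-X^2/z_j(x,x')$. For $x,x+s\in V_{j-1}$ let $\Delta_x(x')=g(x+s,x')-g(x,x')$. The second derivative of $z\mapsto-X^2/z$ is at most $-X^2/(4\ell^3)$ for $0<z\le2\ell$. So (\ref{eq:length}) gives, for $x'<x''$,
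\begin{equation}
\label{eq:monge}
\Delta_x(x')-\Delta_x(x'')\ge\kappa s\,(x''-x'),\qquad \kappa=\frac{X^2G^2}{16\ell^3}\ge32U\sigma.
\end{equation}
Define $\phi$ on $V_{j-1}$ and $\psi$ on $V_j$ by $\phi(0)=0$ and
\begin{align*}
\phi(x+s)-\phi(x)&=-\tfrac12\big[\Delta_x(x+s-s')+\Delta_x(x+s)\big],\\
\psi(x')&=-g(\pi_j(x'),x')-\phi(\pi_j(x'))-X^2/\ell,
\end{align*}
and add them to the node costs. Since $|\Delta_x|=O(X^2Gs/\ell^2)$, both are $O(\delta U/\ell)$. By (\ref{eq:monge}), the increment of $g(\cdot,x')+\phi$ from $x$ to $x+s$ is at most $-\kappa s^2/4$ if $x+s\le x'$, and at least $\kappa s^2/4$ otherwise. Hence
\[
g(x,x')+\phi(x)+\psi(x')=4U\sigma\,p_j(x,x')-X^2/\ell,
\]
where $p_j(\pi_j(x'),x')=0$ and $p_j(x,x')\ge2s_{j-1}|x-\pi_j(x')|$.

Next add the node costs $4U\sigma(x^2-\pi_j(x)^2)$, which are $O(\delta^2U/\ell)$. Together with the terms $-P\tau_ud_j(x)=-8U\sigma u\,(x-\pi_j(x))$, they give the stated contribution with
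\[
S=u^2+\sum_{j=1}^{J+1}\Big[(x_j-u)^2-(\pi_j(x_j)-u)^2+p_j(x_{j-1},x_j)\Big].
\]
On the chain of parents ending at $u$, the sum telescopes and $S=0$.

For arbitrary states we use the Huber functions
\[
\Psi_j(x)=(x-u)^2-\big(|x-u|-s_j\big)_+^2,
\]
which are $2s_j$-Lipschitz. Write $\pi=\pi_j(x_j)$. From $|x_j-\pi|\le s_{j-1}-s_j$ we get $|x_j-u|-s_j\ge|\pi-u|-s_{j-1}$, and so
\begin{align*}
\Psi_j(x_j)&\le\Psi_{j-1}(\pi)+(x_j-u)^2-(\pi-u)^2\\
&\le\Psi_{j-1}(x_{j-1})+p_j(x_{j-1},x_j)+(x_j-u)^2-(\pi-u)^2.
\end{align*}
Summing over $j$ and using $\Psi_0(0)=u^2$ yields $S\ge\Psi_{J+1}(x_{J+1})$. Finally, $\Psi_{J+1}(u)=0$, and $\Psi_{J+1}(x)=2|x-u|-1\ge|x-u|$ for integers $x\ne u$.
\end{proof}

The right selector is a reversed copy with negated states: $V_{I+1-j}=-V_j$ and $d_{I+1-j}(-x)=d_j(x)$. The proof used only (\ref{eq:length}), with either sign, and this form is preserved when the two arguments are negated and exchanged. So the lemma also holds for the right selector, with a quantity $S'\ge|x_{I-J}+u|$ which vanishes for some choice with $x_{I-J}=-u$.

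\subsection{Node costs turn links into squared differences}

All orders in the core are zero. The layers $J+1+tD$, for $0\le t\le2T$, are its \emph{main} layers, and we denote the states chosen there by $v_t$. The states $v_0$ and $v_{2T}$ are shared with the selectors. The state set for $v_t$ is $A_t$ when $1\le t\le T$, and $[-U,U]\cap\rho^{-1}\mathbb Z$ when $T<t<2T$. The other core layers are \emph{auxiliary}, with state set $[-2U,2U]\cap\rho^{-1}\mathbb Z$.

We want the cost between consecutive main layers to be $\sigma(v_{t-1}-v_t)^2$, up to an error much smaller than $\sigma$. A single link has a cubic term as large as $\sigma U^2\delta$. Making this small by lengthening the link would require $\ell\gg U^3$, which would destroy the lower bound. We use the auxiliary layers to cancel the higher order terms instead.

\begin{lemma}[Cancellation of higher order terms]
\label{lem:quadratic}
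Consider two consecutive main layers and the auxiliary layers between them. They can be given node costs of size $O(\delta/\ell)$ such that, for all main states $v,v'$, the minimum over auxiliary states of these node costs plus the $D$ link terms in (\ref{eq:C}) is
\[
\sigma\big[(v-v')^2+o(1/T)\big]-4D/\ell.
\]
\end{lemma}
\begin{proof}
Multiply the $D+1$ states by $G/\ell$ to obtain $\xi_0,\dots,\xi_D\in[-2\delta,2\delta]$, with $|\xi_0|,|\xi_D|\le\delta$. By (\ref{eq:length0}), link $i$ contributes $-(4/\ell)/(1+w_i)$, where $w_i=\pm(\xi_{i-1}+\xi_i)$ with alternating signs. We have
\[
-\frac1{1+w_i}=-1+\big[w_i-2\xi_{i-1}^2-2\xi_i^2\big]+(\xi_{i-1}-\xi_i)^2+\frac{w_i^3}{1+w_i}.
\]
The bracket is a function of $\xi_{i-1}$ plus a function of $\xi_i$, so we cancel it by node costs of size $O(\delta/\ell)$. We add further node costs $(4/\ell)Q_i(\xi_i)$, where the $Q_i$ are polynomials with no terms of degree below three. The total is then $(4/\ell)(\mathcal E-D)$, with
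\[
\mathcal E=\sum_{i=1}^D\Big[(\xi_{i-1}-\xi_i)^2+\frac{w_i^3}{1+w_i}\Big]+\sum_{i=0}^DQ_i(\xi_i).
\]

For any fixed such polynomials, the Hessian of $\mathcal E$ in $\xi_1,\dots,\xi_{D-1}$ is positive definite at the origin, and hence on a small cube around it. Let $\zeta=\max(|\xi_0|,|\xi_D|)$. By the implicit function theorem, for small $\zeta$ the minimizer over $\xi_1,\dots,\xi_{D-1}$ in this cube is a stationary point. It is analytic in $(\xi_0,\xi_D)$ and satisfies
\begin{equation}
\label{eq:minimizer}
\xi_i=l_i+O(\zeta^2),\qquad l_i=\xi_0+\tfrac iD(\xi_D-\xi_0).
\end{equation}
The minimum $\mathcal K(\xi_0,\xi_D)$ is analytic too, and equals $(\xi_0-\xi_D)^2/D+O(\zeta^3)$. Its Taylor coefficients are rational if the coefficients of the $Q_i$ are.

Suppose we add $\sum_ih_i\xi_i^m$ to $\mathcal E$, where $3\le m\le D$. The change in $\mathcal K$ lies between the values of this sum at the new and at the old minimizer. Both minimizers satisfy (\ref{eq:minimizer}), so the change is
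\[
\sum_{i=0}^Dh_il_i^m+O(\zeta^{m+1}).
\]
The powers $l_0^m,\dots,l_D^m$ span the homogeneous polynomials of degree $m$ in $(\xi_0,\xi_D)$. Indeed, in the basis $\binom mj\xi_0^{m-j}(\xi_D-\xi_0)^j$ their coordinates $(i/D)^j$ form a Vandermonde matrix of rank $m+1$. So rational $h_i$ can be chosen to cancel the degree $m$ part of $\mathcal K$ without changing lower degrees. Starting from $Q_i=0$ and doing this for $m=3,\dots,D$, we obtain
\[
\mathcal K=(\xi_0-\xi_D)^2/D+O(\zeta^{D+1}).
\]
The resulting $Q_i$ depend only on $D$ and on the sign of the first link, so their node costs are $O(\delta^3/\ell)$.

For large $U$ all rescaled states lie in the cube, and by (\ref{eq:minimizer}) the minimizer lies in $[-2\delta,2\delta]^{D-1}$. Since it is stationary, rounding it to available states increases $\mathcal E$ by only $O((G/(\rho\ell))^2)$. The discrete minimum of $(4/\ell)\mathcal E$ is therefore
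\[
\sigma\big[(v-v')^2+O(U^2\delta^{D-1})+O(\rho^{-2})\big].
\]
Both error terms are $o(1/T)$, because $\varepsilon(D-1)>2$ and $\rho=TJ$.
\end{proof}

\subsection{The optimal cost reveals whether a progression exists}

We apply Lemma~\ref{lem:quadratic} to all $2T$ pairs of consecutive main layers. We complete the instance by adding the node costs $-\sigma v_0^2/T$, $-2\sigma v_T^2/T$ and $-\sigma v_{2T}^2/T$. Their purpose is to give the same cost to all progressions which start at $u$, whatever their common difference. Define
\begin{equation}
\label{eq:Cu}
C_u=n+\lambda_u+\sum_{i=1}^I\big[\Gamma_i-(P+5)\tau_u\big]-\sum_{i=1}^{I+1}\frac{X_i^2}{\ell}-8U\sigma u^2.
\end{equation}

\begin{theorem}[The path encodes all extendable elements]
\label{thm:encode}
For the resulting sequence $y\in\{-1,+1\}^n$ and every $u\in\{0,\dots,U-1\}$,
\[
F(\lambda_u)\le C_u+o(\sigma)\ \text{ if $u$ is extendable},\qquad F(\lambda_u)\ge C_u+\sigma/2-o(\sigma)\ \text{ otherwise}.
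\]
\end{theorem}
\begin{proof}
We first check the hypothesis of Theorem~\ref{thm:simulation}. We have $\sigma U^2=O(\delta^2/\ell)$, and thus $c(d)\tau_u=O((d+1)\delta^2/\ell)$. In selector layers, including the two shared ones, $\Gamma_i=\Theta(U/\ell)$, orders are at most $U$, and node costs are $O(\delta U/\ell)$. In the other layers $\Gamma_i=\Theta(1/\ell)$, orders are zero, and node costs are $O(\delta/\ell)$. So the theorem applies. Its error term is $o(\sigma)$, since $\ell=O(U^2)$ and $I=U^{o(1)}$.

Let
\[
R=\sum_{t=1}^T\Big(v_t-v_{t-1}-\frac{v_T-v_0}T\Big)^2=\sum_{t=1}^T(v_t-v_{t-1})^2-\frac{(v_T-v_0)^2}T,
\]
and let $R'$ be the same expression for $v_T,\dots,v_{2T}$. Expanding the squares gives
\[
\sum_{t=1}^{2T}(v_t-v_{t-1})^2-\frac{v_0^2+2v_T^2+v_{2T}^2}T=R+R'-\frac{2v_T(v_0+v_{2T})}T.
\]
Theorem~\ref{thm:simulation} and Lemmas~\ref{lem:selector} and~\ref{lem:quadratic} now yield
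\begin{equation}
\label{eq:final}
\frac{F(\lambda_u)-C_u}\sigma=\min\Big\{4U(S+S')+R+R'-\frac{2v_T(v_0+v_{2T})}T\Big\}+o(1),
\end{equation}
where the minimum is over the states of the selector layers and main layers.

If $u$ is extendable, let $v_0=u,v_1,\dots,v_T$ be a progression which shows this. Continue by linear interpolation from $v_T$ to $v_{2T}=-u$. These states are available because $T$ divides $\rho$. Choose the selector states so that $S=S'=0$. Every term in the braces is then zero.

Suppose that $u$ is not extendable. For any choice of states, let $m=|v_0-u|+|v_{2T}+u|$, which is an integer. We have $S+S'\ge m$, $|v_0+v_{2T}|\le m$ and $|v_T|\le U$. So the expression in braces is at least $2Um+R$, which exceeds $1/2$ if $m\ge1$. If $m=0$ then $v_0=u$, so $v_0,\dots,v_T$ is not an arithmetic progression. Two of its steps are then distinct integers, which gives $R\ge1/2$.
\end{proof}

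\section{Theoretical complexity analysis}
\label{sec:complexity}

\subsection{The reduction takes almost linear time}

\begin{algorithm}
\caption{Solving the progression problem using one changepoint problem}
\label{algo:reduction}
\begin{algorithmic}[1]
\STATE Input: sets $A_0,\dots,A_T\subseteq\{0,\dots,U-1\}$. If one is empty, answer no.
\STATE Compute the states, orders and node costs of Section~\ref{sec:graph}.
\STATE Build the switches and the sequence $y\in\{-1,+1\}^n$ of Section~\ref{sec:simulation}.
\STATE \label{line:oracle} For each $u\in A_0$, obtain $\tilde F_u$ with $|\tilde F_u-F(\lambda_u)|\le n^{-4}$.
\STATE Output: yes if $\tilde F_u<C_u+\sigma/4$ for some $u\in A_0$, and no otherwise.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo:reduction} summarizes the reduction. It is correct by Theorem~\ref{thm:encode}, because $\sigma\ge n^{-3}$ for large $U$.

There are $U^{1+o(1)}$ states in total. Each node cost is an explicit rational expression plus values of the running sums $\phi$, and the polynomials $Q_i$ are fixed once $\varepsilon$ is. The prices and the numbers $C_u$ are needed only to accuracy $U^{-7}$, so fixed-point arithmetic with $O(\log U)$ bits suffices. The penalties are rationals with $O(\log U)$ bits, since $r\log B=O(J)$. With Lemma~\ref{lem:switch}, all lines other than line~\ref{line:oracle} therefore take $n^{1+o(1)}$ time.

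\subsection{Proof of the quadratic lower bound}

\begin{theorem}[Worst case time complexity of the exact path]
\label{thm:main}
Assume SETH, and let $\eta>0$ and $0<\alpha\le1$. For inputs $y\in\{-1,+1\}^n$:
\begin{enumerate}
\item[(a)] no $O(n^{2-\eta})$ time algorithm computes the selected sizes $K_1,\dots,K_M$ together with the breakpoints, even to absolute accuracy $n^{-5}$;
\item[(b)] no $O(n^{1+\alpha-\eta})$ time algorithm computes $F$ to absolute accuracy $n^{-4}$ at $\lceil n^\alpha\rceil$ given penalties with $O(\log n)$ bits each.
\end{enumerate}
\end{theorem}
\begin{proof}
We may decrease $\eta$, so assume that it is rational and at most $1/2$. We show that either algorithm would implement line~\ref{line:oracle} in $O(n^{2-\eta})$ time.

For (b), there are at most $U\le n$ penalties, so $O(n^{1-\alpha})$ calls suffice. For (a), compute $L_1$ directly and use
\[
L_{K_{i+1}}=L_{K_i}-b_i\,(K_{i+1}-K_i).
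\]
The size differences sum to less than $n$, so this gives every $L_{K_i}$ to accuracy $n^{-4}$. The lower envelope of the resulting lines is within $n^{-4}$ of $F$ everywhere. It can be built and evaluated at all the penalties in $O(n\log n)$ time.

Take $\varepsilon=\eta/4$, so that $(1+\varepsilon)(2-\eta)<2-\eta/2$. Algorithm~\ref{algo:reduction} runs in $U^{(1+\varepsilon)(2-\eta)+o(1)}$ time. By Lemma~\ref{lem:sat}, satisfiability of $q$-CNF formulas can then be decided in $O(2^{(1-\eta/4)\nu})$ time for every fixed $q$, contradicting SETH. For randomized algorithms, take the median of $O(\log n)$ independent estimates of each $F(\lambda_u)$.
\end{proof}

The bound extends to the Poisson loss, which is the usual choice for genomic count data. Replace $y_j$ by the count $\tilde y_j=C+y_j$, where $C=n^6$. Both losses are minimized by the segment mean $\mu$, and Taylor's theorem gives
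\[
2C\big[\tilde y_j\log(\tilde y_j/\mu)-\tilde y_j+\mu\big]=(\tilde y_j-\mu)^2\,(1+O(1/C)).
\]
So $2C$ times the optimal Poisson cost at penalty $\lambda/(2C)$ equals $F(\lambda)+O(n^{-5})$. Part (a) follows for counts with two distinct values, when breakpoints are requested to accuracy $n^{-12}$.

\section{Discussion and conclusions}
\label{sec:discussion}

We have proved that, under SETH, the exact path of least squares changepoint models needs $n^{2-o(1)}$ time. The linear time step of \citet{HV} therefore cannot be preceded by an exact $O(n^{2-\eta})$ time step that works for all data, and skipping the models which are never selected does not help. The difficulty does not come from large input values, observation weights or a long output, since the hard instances have $n$ input bits and need only $O(n\log n)$ output bits.

It does depend on the segment means being unrestricted. With the absolute loss and binary data, the segment parameters can be taken in $\{-1,+1\}$. For a stretch of $m$ data and each choice of first and last parameter, the optimal cost is a concave function of $\lambda$ with at most $m$ linear pieces. Adjacent stretches can be combined in linear time, so divide and conquer gives the path in $O(n\log n)$ time, in the manner of \citet{FBS}. On the same inputs, the choice of loss thus separates log-linear from quadratic time.

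The result has limits. It is conditional, it concerns the worst case, and the constants in the construction are large. We have not given a new upper bound. The hard instances involve cost differences of about $n^{-3}$, so they say nothing against coarse approximations of the path. It would be useful to determine how the optimal running time depends on the requested accuracy, and whether a small amount of random noise in the data removes the quadratic barrier.

\end{document}
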